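# Weisfeiler–Lehman goes Higher-Order in Time: A Tight Trade-off between Order and Depth for Dynamic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) can process a dynamic graph in two ways. It can encode each snapshot and combine the results by a recurrent network, or it can merge the snapshots into one attributed graph. Beddar-Wiesing et al. proved approximation theorems for both, using $2N-1$ layers on $N$ nodes, and proposed higher-dimensional dynamic Weisfeiler–Lehman (WL) tests as a next step. This paper shows how far that step can go. We allow states on $k$-tuples of nodes, arbitrary invariant snapshot encoders, and a readout of $p$ layers, each of which may pool over any number of coordinates. We prove that matching plain 1-WL on the merged graph requires $kp=\Omega(N)$, already for two snapshots and bounded degree. In particular, bounded depth forces linear order. The bound is optimal for all $2\le k\le N$ when boundedly many nodes share an attribute history, and it is optimal up to a factor $\log k$ in general. For a readout of one layer, the required order is $(1-o(1))N$. The lower bounds also apply to higher-order invariant networks on static graphs.

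## 1 Introduction

Dynamic graphs are often given as sequences of snapshots. The Dynamic GNN (DGNN) studied by Beddar-Wiesing et al. [1] applies a static network to each snapshot and then runs a recurrent network at each node. The same data can also be *statified*, that is, merged into one graph whose attributes record the histories of nodes and edges. A static GNN (SGNN) can then be applied to that graph.

For both designs, $2N-1$ message-passing layers give universal approximation modulo the corresponding WL equivalence [1, Thms. 5.1.3 and 5.2.4]. However, the two equivalences differ, and the statified one is strictly finer [2].

The conclusion of [1] suggests higher-dimensional dynamic WL tests. Such a test keeps a recurrent state for every tuple of up to $k$ nodes. It therefore sees the history of every edge and of every subgraph on $k$ nodes. One may hope that a moderate order, together with strong snapshot encoders and a shallow readout, recovers everything that message passing finds in the statified graph. We show that this is false and determine the actual cost. Our contributions are the following.

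- We define a dynamic WL test of order $k$ and depth $p$. It receives the full isomorphism type of every tuple in every snapshot for free.
- For all $k,p\ge1$, we construct a two-snapshot graph with $O(kp)$ nodes on which this test confuses two nodes. On the statified graph, 1-WL gives every node its own color.
- We prove a matching upper bound when boundedly many nodes share an attribute history. The optimal depth is then $\Theta(N/k)$.
- We show that a readout of one layer needs order at least $N-(1+o(1))N/\log_2N$, whereas order $N$ always suffices.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 introduces the tests. Section 5 states and discusses the bounds, and Section 6 concludes. The proofs of the theorems are in Appendix A.

## 2 Related Work

Gao and Ribeiro [2] separated the snapshot-wise design from the statified one for encoders of 1-WL power. Their example exploits the weakness of the encoder. Our examples hold for every invariant encoder and up to linear order.

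The 1-WL test can need linearly many rounds [3, 4]. Several works ask how many rounds a higher dimension can save. Berkholz and Nordström [5] gave structures that 2-WL distinguishes and on which $k$-WL needs $\Omega(N^{1/(1+\log k)})$ rounds. Grohe, Lichter and Neuen [6] used layered expanders to obtain $\Omega(N/k^2)$ rounds, for structures distinguished in a fixed dimension. This is the closest earlier bound that we know.

A layer of an order-$k$ invariant graph network [7] can pool over many coordinates at once, and is simulated by $O(k)$ refinement rounds [8]. The bound of [6] thus translates into $\Omega(N/k^3)$ layers and says nothing for $k\gg N^{1/3}$. We obtain $\Omega(N/k)$ for all $k$, on graphs that 1-WL already resolves. The recent superlinear round bounds for fixed $k$ [9] concern graphs that 1-WL cannot distinguish.

Our construction encodes parity constraints by the gadgets of Cai, Fürer and Immerman [10]. It uses the depth-robust graphs of Schnitger [11] and the expander closure argument familiar from proof complexity, see, e.g., [12]. Its main new component, Prop. A.2.1, is a linear-algebraic counterpart of the ST-robust graphs of Blocki and Cinkoske [13]. Their graphs guarantee that paths survive deletions, whereas we must also rule out cancellation over $\mathbb F_2$.

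Finally, Nýdl [14] found non-isomorphic graphs with equal counts of all induced subgraphs on up to $qN$ nodes, for every $q<1$. Thm. 5.2.1 is a dynamic relative of that result. It adds that two snapshots suffice, that complete snapshot encoders do not help, and that 1-WL sees the difference.

## 3 Notation and Preliminaries

| Notation | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\{\!\{\cdot\}\!\}$ | multiset |
| $\bar v\bar w$ | concatenation of tuples |
| $\bar v_J$ | entries of $\bar v$ at the sequence of positions $J$, repetitions allowed |
| $\perp$ | attribute of an absent node or edge |

**Definition 3.1 (Dynamic and statified graph).** A *dynamic graph* $G=(G_0,\dots,G_{T-1})$ is a sequence of simple undirected graphs with node and edge attributes on a common finite node set $\mathcal V$. The *history* of a node or node pair is its sequence of attributes, with $\perp$ where it is absent. The *statified graph* contains all edges that ever occur and uses the histories as attributes. The *multiplicity* of $G$ is the largest number of nodes with the same history.

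**Definition 3.2 (Attributed 1-WL test).** The *1-AWL test* first colors each node by its attribute. In each round, it replaces the color $c(v)$ by $c(v)$ together with the multiset of pairs $(\text{attribute of }\{v,w\},\,c(w))$ over the neighbors $w$ of $v$. It *separates* two nodes if their colors differ in some round. It is *discrete* on a graph if it separates all its nodes.

We always apply 1-AWL to statified graphs. It separates two nodes exactly when their attributed unfolding trees differ [1, Thm. 4.1.6]. In our examples, the history of an edge is determined by the attributes of its ends. It therefore makes no difference there whether edge attributes and neighbor colors are hashed in pairs or separately.

## 4 Higher-Order Dynamic Weisfeiler–Lehman Tests

We deliberately make the test as strong as possible on individual snapshots. Let $[G_t,\bar v]$ be the isomorphism type of the whole snapshot $G_t$ with the tuple $\bar v$ marked. Isomorphisms must preserve attributes.

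**Definition 4.1 ($(k,p)$-DWL test).** For tuples $\bar v$ of at most $k$ nodes, put
$$c^{(0)}(\bar v)=\big([G_t,\bar v]\big)_{t<T},\qquad c^{(i+1)}(\bar v)=\Big(\{\!\{\,c^{(i)}(\bar v_J\bar w):\bar w\in\mathcal V^r\,\}\!\}\Big)_{J,r}.$$
Here $J$ ranges over the sequences of positions of $\bar v$, including the empty one, and $r\ge0$ satisfies $|J|+r\le k$. The test *separates* nodes $u,v$, possibly of different graphs, if $c^{(p)}(u)\ne c^{(p)}(v)$.

**Remark 4.2.** By definition, $c^{(i)}(\bar v)$ determines $c^{(j)}(\bar v_J)$ for $j\le i$ and $|J|\le k$. It also determines the equalities, node histories and edge histories among the entries of $\bar v$.

**Definition 4.3 ($(k,p)$-DGNN).** A *$(k,p)$-DGNN* has three parts.

1. An encoder assigns to each tuple of length at most $k$, at each time $t$, a vector depending only on $[G_t,\bar v]$.
2. A recurrent network turns the vectors of each tuple into a state.
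3. A READOUT applies $p$ layers. Each computes the new state of $\bar v$ as a function of the multisets of states of the tuples $\bar v_J\bar w$, indexed as in Def. 4.1.

The output at a node is its final state.

By induction, the output at $v$ is a function of $c^{(p)}(v)$, whatever the widths and activation functions are. Conversely, on a finite set of inputs, one-hot encodings and sum pooling compute these colors.

The DGNN of [1], with a permutation-equivariant readout, is a $(1,1)$-DGNN. A linear equivariant layer of order $k$ [7] selects diagonals, sums over indices and broadcasts the results. Together with any pointwise network, it counts as one READOUT layer. For $k\ge2$, one layer can also perform a round of 1-AWL.

## 5 Approximation Capability of Higher-Order DGNNs

### 5.1 Readouts of Arbitrary Depth

Our main result is the following construction.

**Theorem 5.1.1 (Lower bound).** *There is an absolute constant $K$ such that, for all $k,p\ge1$, there is a dynamic graph with two snapshots and at most $Kkp$ nodes with these properties:*

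1. *Its multiplicity is at most $4$, and the components of both snapshots have at most $K$ nodes.*
2. *The 1-AWL test is discrete on its statified graph.*
3. *It has two nodes that the $(k,p)$-DWL test does not separate.*

The proof is in Apx. A.1–A.3. The graph encodes a triangular system of parity equations, which 1-AWL solves one variable at a time. The system is a chain of $p$ blocks of size $O(k)$, and each block withstands one READOUT layer. The difficulty is to achieve this with linear size, although a layer inspects a constant fraction of a block at once.

The next theorem shows that the size of these examples is optimal up to the constant.

**Theorem 5.1.2 (Upper bound).** *Let $k\ge2$ and*
$$p\ \ge\ 3+\frac{28N}{k-1}\big(1+\log_2\min\{k,s\}\big).$$
*On dynamic graphs with at most $N$ nodes and multiplicity at most $s$, the $(k,p)$-DWL test separates any two nodes that 1-AWL separates.*

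The proof is in Apx. A.4. Let $P_s(N,k)$ be the least $p$ for which the conclusion of Thm. 5.1.2 holds.

**Corollary 5.1.3 (Optimal depth).** *Let $N\ge K$ and $2\le k\le N$. For every fixed $s\ge4$,*
$$P_s(N,k)=\Theta(N/k).$$
*Without a restriction on the multiplicity, the optimal depth lies between $\Omega(N/k)$ and $O(N\log k/k)$.*

*Proof.* The upper bounds follow from Thm. 5.1.2. If $N\ge Kk$, apply Thm. 5.1.1 with $p=\lfloor N/(Kk)\rfloor$. Otherwise, it suffices to show $P_s(N,k)\ge1$. This follows from the example for $k=p=1$, because $c^{(0)}(v)$ does not depend on $k$. ∎

### 5.2 Readouts of One Layer

The most direct higher-order version of the DGNN pools the recurrent states only once. In this case the leading constant can be determined.

**Theorem 5.2.1 (One layer).** *For every large $N$, there are an order*
$$k=N-(1+o(1))\frac{N}{\log_2N}$$
*and a dynamic graph with two snapshots and at most $N$ nodes such that 1-AWL is discrete on the statified graph, but the $(k,1)$-DWL test fails to separate two nodes.*

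The proof is in Apx. A.5. Order $N$ always suffices, since the color of a tuple listing all nodes determines the statified graph. The optimal order for one layer is therefore $(1-o(1))N$.

### 5.3 Discussion

- **Approximation.** Let $u,v$ be the confused nodes of Thm. 5.1.1 or 5.2.1. Let $f$ be the indicator of having the same attributed unfolding tree as $u$ in the statified graph. By [1, Thm. 5.1.3], an SGNN with $2N-1$ layers and hidden dimension one approximates $f$ in probability. Under the uniform measure on $\{u,v\}$, every DGNN of the excluded order and depth has error at least $1/2$ with probability at least $1/2$.
- **Static networks.** The initial colors contain the input tensor of the statified graph. Hence static order-$k$ invariant networks also need $\Omega(N/k)$ layers to match 1-WL. The $2N-1$ layers of [1] can be exchanged for order only at a linear rate.
- **Graph-focused tasks.** Mark $u$ in one copy of the graph and $v$ in another. The 1-AWL test distinguishes the copies. The order-$(k-1)$ color of $\bar w$ in the first copy is determined by the order-$k$ color of $u\bar w$ in the original graph, and likewise for $v$. So the lower bounds carry over with $k-1$ in place of $k$.
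- **Constants.** The constant $K$ is very large and has not been optimized. The graphs of Thm. 5.2.1 are explicit.

## 6 Conclusion and Future Work

We determined what higher order can contribute to stacked DGNNs when the goal is to match message passing on the statified graph. Even with complete snapshot encoders, the product of order and readout depth must be linear in the number of nodes. For bounded multiplicity, a linear product also suffices.

Two questions remain open. We do not know whether the factor $\log k$ is needed for unbounded multiplicity. We also do not know whether the term $N/\log_2N$ in Thm. 5.2.1 has the optimal order.

## A Appendix

### A.1 Auxiliary Graphs

The three lemmas in this section are versions of known facts. We prove them in the form needed later.

An *$\eta$-disperser* is a bipartite graph with two sides of equal size $m$ in which any two sets of size at least $\eta m$ on opposite sides are joined by an edge.

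**Lemma A.1.1.** *For $0<\eta<1$ and every $m$, there is an $\eta$-disperser of maximum degree at most $d(\eta)=\lceil2/\eta^2\rceil$.*

*Proof.* Take the union of $d(\eta)$ independent random perfect matchings. One matching misses a given pair of sets with probability at most $(1-\eta)^{\eta m}\le e^{-\eta^2m}$. The total failure probability is at most $4^me^{-2m}<1$. ∎

Dispersers have the following *threshold property*. Suppose that some vertices carry labels in $[L]$, and that the label strictly increases from left to right on every edge with two labeled ends. Then there is $t\in\{0,\dots,L\}$ such that fewer than $\eta m$ left vertices have a label above $t$, and fewer than $\eta m$ right vertices have a label at most $t$.

To see this, take the least $t\ge0$ satisfying the first condition. For $t=0$ the second condition is trivial. For $t>0$, at least $\eta m$ left vertices have a label at least $t$, and none of them is adjacent to a right vertex with label at most $t$.

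For a power of two $M$, call a directed path *long* if it has $1+\log_2M$ vertices. Put $\gamma=1/320$ and $\Delta=d(1/40)$.

**Lemma A.1.2 (cf. [11]).** *For every sufficiently large power of two $M$, there is an acyclic digraph $R$ on $[M]$, with in- and out-degrees at most $\Delta$, in which a long path survives the deletion of any set of at most $\gamma M$ vertices.*

*Proof.* Put $\eta=1/40$. Let $q$ be maximal with $2q2^q\le M$, so that $M\le8q2^q$. Take vertices $\mathrm{in}(x,i)$ and $\mathrm{out}(x,i)$ for $x\in\{0,1\}^q$ and $i\in[q]$, and pad with isolated vertices. Insert two kinds of directed $\eta$-dispersers:

- for each $x$, one from $\{\mathrm{in}(x,i)\}_i$ to $\{\mathrm{out}(x,i)\}_i$;
- for each $i$ and $\pi\in\{0,1\}^{i-1}$, one from $\{\mathrm{out}(x,i):x\text{ extends }\pi0\}$ to $\{\mathrm{in}(y,i):y\text{ extends }\pi1\}$.

Arcs of the second kind increase the string lexicographically, so $R$ is acyclic.

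Delete at most $\gamma M\le\eta q2^q$ vertices. Label each remaining vertex by the largest number of vertices on a surviving path ending in it, and let $L$ be the largest label. The first kind of disperser gives a threshold $t(x)\in\{0,\dots,L\}$ for each $x$.

Call $\mathrm{in}(x,i)$ *typical* if it survives with label at most $t(x)$. Call $\mathrm{out}(x,i)$ *typical* if it survives with label above $t(x)$. At most $3\eta q2^q$ of these vertices are not typical.

An arc between typical vertices $\mathrm{out}(x,i)$ and $\mathrm{in}(y,i)$ forces $t(x)<t(y)$. Apply the threshold property to each disperser of the second kind, labeling its typical vertices by $t(\cdot)+1$. This gives a rule that predicts the bit $x_i$ from $t(x)$ and $x_1,\dots,x_{i-1}$. The rule errs on at most a $4\eta=1/10$ fraction of the pairs $(x,i)$.

For uniformly random $x$, Fano's inequality and the concavity of the binary entropy $H_2$ give
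$$q=H(x)\le H(t(x))+\sum_iH\big(x_i\mid t(x),x_{<i}\big)\le\log_2(L+1)+qH_2(1/10).$$
Since $H_2(1/10)<1/2$, we obtain $L\ge2^{q/2}-1$. For large $M$ this exceeds $1+\log_2M$. ∎

A *circuit* is a finite acyclic digraph, whose vertices we call *gates*. A *state* is a set $\sigma$ of gates, viewed as a vector over $\mathbb F_2$. A gate $g$ is *faulty* in $\sigma$ if $\sigma$ contains an odd number of the gates consisting of $g$ and its predecessors. Let $\partial\sigma$ be the set of faulty gates. The map $\partial$ is linear, so for every set $Q$ of gates,
$$\Sigma(Q)=\{\sigma:\partial\sigma\subseteq Q\}$$
is a subspace.

**Lemma A.1.3.** *For every positive integer $r$ there are arbitrarily small $\theta>0$ with the following property. Let $I,O$ be disjoint sets of gates, where $|O|=m$ is a sufficiently large power of two and $|I|\le rm$. Then one can choose the predecessors of the gates of $O$ in $I$, with degrees bounded in terms of $r$ and $\theta$, so that the following holds.*

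*For every $Y\subseteq O$ with $|Y|\le m/512$ there is $X\subseteq I$ with $|X|\le\theta m$ such that*
$$|(\sigma\cap O)\setminus Y|\ \ge\ 2\,|(\sigma\cap I)\setminus X| \tag{1}$$
*for every state $\sigma$ with $\partial\sigma\cap O\subseteq Y$ and $|\sigma\cap I|\le\theta m$.*

We call this choice of arcs a *$\theta$-wiring* from $I$ to $O$.

*Proof.* Let $D\ge8$ be a large power of two, and put $\theta=1/(128D)$ and $m'=m/D$. By adding dummy gates, assume $|I|=rm$. Split $O$ into $D$ groups of $m'$ gates. Independently for each group, partition $I$ uniformly at random into $m'$ sets of size $rD$, and use these as the predecessor sets.

Fix $S\subseteq I$ of size $j$, where $1\le j\le2\theta m=m'/64$. Expose its $Dj$ outgoing arcs one at a time. Each ends in a gate already hit with conditional probability at most $j/m'$. Thus at least $Dj/4$ repetitions occur with probability at most $2^{Dj}(j/m')^{Dj/4}$. Summing over all $S$ of size $j$ gives at most
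$$\left[\frac{erDm'}{j}\Big(\frac{16j}{m'}\Big)^{D/4}\right]^j\le\big[16erD\cdot4^{1-D/4}\big]^j\le3^{-j}$$
for large $D$. Let $U(S)$ be the set of gates in $O$ with exactly one predecessor in $S$. As $\sum_j3^{-j}<1$, some choice of arcs satisfies $|U(S)|\ge D|S|/2$ whenever $|S|\le2\theta m$.

Given $Y$, let $X$ be a largest set with $|X|\le2\theta m$ and $|U(X)\setminus Y|\le2|X|$. Then $(D/2-2)|X|\le|Y|$, so $|X|\le4|Y|/D\le\theta m$.

Let $\sigma$ be as in the statement, and suppose that $S=(\sigma\cap I)\setminus X$ is nonempty. Maximality gives
$$|U(X\cup S)\setminus Y|>2|X|+2|S|.$$
At most $2|X|$ of these gates have their unique predecessor in $X$. Each of the others has exactly one predecessor in $\sigma$ and is not faulty, so it belongs to $\sigma$. This proves (1). ∎

### A.2 A Block of Linear Size

The following proposition is the core of the lower bound. Once the possible faults are fixed, all small states lie in one common small set. Consequently, arbitrary sums of small states remain small.

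**Proposition A.2.1.** *There are absolute constants $\theta,\varepsilon\in(0,1)$ and $d_0$ such that the following holds for all $p\ge1$ and all sufficiently large powers of two $M$, with $n=M^2$.*

*There is a circuit with in- and out-degrees at most $d_0$ whose gates form blocks $\Gamma_0,\dots,\Gamma_p$ of size $3n$. The block $\Gamma_0$ is a directed path that receives no other arcs. For every set $Q$ of at most $\varepsilon n$ gates and every $i<p$, there is $X\subseteq\Gamma_i$ with $|X|\le\theta n$ such that*
$$\sigma\in\Sigma(Q),\quad|\sigma\cap\Gamma_i|\le\theta n,\quad|\sigma\cap\Gamma_{i+1}|\le\theta n\quad\Longrightarrow\quad\sigma\cap\Gamma_i\subseteq X. \tag{2}$$

*Proof.* **Construction.** Let $R$ be the digraph of Lem. A.1.2, and write $u\to v$ for its arcs. The block $\Gamma_{i+1}$ consists of three parts $A,B,C$ of $n$ gates each. Each part is divided into $M$ *bundles* of $M$ gates, denoted $A_v,B_v,C_v$ for $v\in[M]$. We choose the arcs and the constants in the following order.

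*Arcs into $B$.* Let $\sim_1$ be an $\eta_1$-disperser on two copies of $[M]$, where $\eta_1=1/2048$. Put
$$I_v=\bigcup_{u\to v}B_u\ \cup\bigcup_{a\sim_1v}A_a,\qquad r_1=\Delta+d(\eta_1).$$
Then $|I_v|\le r_1M$, and each gate lies in at most $r_1$ of these sets. Insert a $\theta_1$-wiring from $I_v$ to $B_v$, with $\theta_1\le1/(2048\Delta)$.

*Arcs into $C$.* Partition each $I_v$ into *cells* $I_{v,a}$, $a\in[M]$, of at most $r_1$ gates. Let $\sim_2$ be an $\eta_2$-disperser on two copies of $[M]$, where $\eta_2=\theta_1/(2r_1)$. Put
$$I'_w=\bigcup_{u\to w}C_u\ \cup\bigcup_{v\in[M]}\ \bigcup_{a\sim_2w}I_{v,a},\qquad r_2=\Delta+r_1d(\eta_2).$$
Then $|I'_w|\le r_2M$, and each gate lies in at most $r_2$ of these sets. Insert a $\theta_2$-wiring from $I'_w$ to $C_w$, with $\theta_2\le\gamma\theta_1/(8r_1)$.

*Arcs into $A$.* Insert a $\theta$-wiring from $\Gamma_i$ to $A$, with $\theta\le\gamma\theta_2/(3r_2)$.

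The circuit is acyclic, and its degrees are bounded by an absolute constant. Put $\varepsilon=\gamma/4096$ and fix $Q$. Call a bundle *sound* if it contains at most $M/1024$ gates of $Q$. At most $\gamma M/4$ bundles are not sound.

**Step 1: doubling along long paths.** We define sets $X_v\subseteq I_v$ of size at most $\theta_1M$, in reverse topological order of $R$. If $B_v$ is not sound, put $X_v=\emptyset$. Otherwise, put
$$Y_v=B_v\cap\Big(Q\cup\bigcup_{v\to v'}X_{v'}\Big).$$
Then $|Y_v|\le M/1024+\Delta\theta_1M\le M/512$. Let $X_v$ be the set that Lem. A.1.3 assigns to $Y_v$. We claim:

> **(B)** Let $\sigma\in\Sigma(Q)$, and let $v_1\to\dots\to v_\ell$ be a long path. If every $B_{v_j}$ is sound and $|\sigma\cap I_{v_j}|\le\theta_1M$ for all $j$, then $\sigma\cap I_{v_1}\subseteq X_{v_1}$.

Indeed, the definitions give
$$(\sigma\cap B_{v_j})\setminus Y_{v_j}\ \subseteq\ (\sigma\cap I_{v_{j+1}})\setminus X_{v_{j+1}}.$$
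If the conclusion failed, then (1) would yield $|(\sigma\cap B_{v_j})\setminus Y_{v_j}|\ge2^j$ for all $j$. For $j=\ell$ this is impossible, since $2^\ell=2M$.

The same argument gives sets $X'_w\subseteq I'_w$ of size at most $\theta_2M$. They satisfy the corresponding statement **(C)**, with $C,I',X',\theta_2$ in place of $B,I,X,\theta_1$.

Let $X'=\bigcup_wX'_w$, and call $v$ *clean* if $|I_v\cap X'|\le\theta_1M/2$. Since $\sum_v|I_v\cap X'|\le r_1\theta_2M^2$, at most $\gamma M/4$ vertices are not clean.

All these objects depend only on $Q$. From now on, let $\sigma$ satisfy the hypotheses of (2).

**Step 2: every clean $v$ satisfies $|\sigma\cap I_v|\le\theta_1M$.** Suppose that this fails for a clean $v$. Then $\sigma\setminus X'$ has more than $\theta_1M/2$ gates in $I_v$, so it meets at least $\eta_2M$ cells $I_{v,a}$. Delete from $R$ the following vertices $w$.

- Those with $\sigma\cap I'_w\subseteq X'_w$. They are not $\sim_2$-adjacent to the index of any of these cells, so there are fewer than $\eta_2M\le\gamma M/3$.
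- Those with $|\sigma\cap I'_w|>\theta_2M$. Since $\sum_w|\sigma\cap I'_w|\le r_2\theta M^2$, there are at most $\gamma M/3$.
- Those for which $C_w$ is not sound. There are at most $\gamma M/4$.

A long path survives by Lem. A.1.2. Its first vertex contradicts (C).

**Step 3: confining $\sigma$.** Let $F$ be the set of first vertices of long paths all of whose vertices $v$ are clean and have $B_v$ sound. Deleting $F$, the vertices that are not clean, and those with $B_v$ not sound destroys all long paths. Hence $|F|\ge\gamma M/2\ge\eta_1M$.

By Step 2 and (B), we have $\sigma\cap I_v\subseteq X_v$ for every $v\in F$. By the choice of $\sim_1$, all but at most $\eta_1M$ bundles $A_a$ are contained in some $I_v$ with $v\in F$.

Let $Y$ be the union of the exceptional bundles $A_a$ and the set $A\cap(Q\cup\bigcup_vX_v)$. This set does not depend on $\sigma$, and it contains $\sigma\cap A$. Moreover,
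$$|Y|\le(\eta_1+\varepsilon+\theta_1)n\le n/512.$$
Let $X\subseteq\Gamma_i$ be the set assigned to $Y$ by the wiring into $A$. The left side of (1) is zero, so $\sigma\cap\Gamma_i\subseteq X$. ∎

### A.3 Proof of Thm. 5.1.1

Take the circuit of Prop. A.2.1, with the least admissible $M$ such that $\varepsilon n\ge(d_0+1)k$ and $\theta n\ge1$. It has $O(kp)$ gates. For a gate $h$, let $S_h=\partial\{h\}$. This set consists of $h$ and its successors.

**Safe assignments.** For $0\le i\le p$, put
$$Z_i=\{\sigma:|\sigma\cap\Gamma_j|\le\theta n\text{ for all }j\le i\}.$$
Applying (2) to each block up to $\Gamma_i$ shows that
$$\operatorname{span}\big(Z_{i+1}\cap\Sigma(Q)\big)\subseteq Z_i\qquad\text{if }i<p\text{ and }|Q|\le\varepsilon n. \tag{3}$$

For $\rho:Q\to\mathbb F_2$ and $S\subseteq Q$, write $\rho(S)=\sum_{g\in S}\rho(g)$. Call $\rho$ *$i$-safe* if $\rho(\partial\sigma)=0$ for all $\sigma\in Z_i\cap\Sigma(Q)$. Restrictions of $i$-safe assignments are $i$-safe. Since $\{h\}\in Z_i$, a safe assignment satisfies $\rho(S_h)=0$ whenever $S_h\subseteq Q$.

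**Lemma A.3.1.** *Let $i<p$ and $Q\subseteq Q'$ with $|Q'|\le\varepsilon n$. Every $i$-safe assignment on $Q$ extends to an $(i+1)$-safe assignment on $Q'$.*

*Proof.* Let $\mathcal U\subseteq\mathbb F_2^{Q'}$ be the image under $\partial$ of $\operatorname{span}(Z_{i+1}\cap\Sigma(Q'))$. By (3), each vector in $\mathcal U\cap\mathbb F_2^Q$ equals $\partial\sigma$ for some $\sigma\in Z_i\cap\Sigma(Q)$. The given assignment, viewed as a linear functional, therefore vanishes on this intersection. So it extends to a functional on $\mathbb F_2^{Q'}$ that vanishes on $\mathcal U$. ∎

**The dynamic graph.** For each gate $h$, list $S_h$ as $g_1,\dots,g_d$ with $g_d=h$. Introduce these classes of nodes:

- a class $V_h=\{x_h^0,x_h^1\}$;
- for each $j\in[d]$, a class $E_{h,j}$ with one node for each pair $(\alpha,\beta)\in\mathbb F_2^2$, subject to $\alpha=0$ if $j=1$ and $\beta=0$ if $j=d$.

In both snapshots, the attribute of a node is a number naming its class, and all edges have attribute $1$. The edges are as follows.

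- $G_0$ joins each $(\alpha,\beta)\in E_{h,j}$ to the nodes of $E_{h,j+1}$ with first coordinate $\beta$.
- $G_1$ joins each $(\alpha,\beta)\in E_{h,j}$ to $x_{g_j}^{\alpha+\beta}$.

The bound on the number of nodes and Property 1 follow from the bounded degrees of the circuit.

**Property 2.** Call a node *identified* if its stable 1-AWL color is unique. Nodes of equal stable color lie in the same class and have the same identified neighbors. We proceed in reverse topological order of the gates.

Suppose that the nodes of $V_g$ are identified for all successors $g$ of $h$. We show by induction on $j$ that the nodes of $E_{h,j}$ are identified. The coordinate $\alpha$ is zero for $j=1$, and otherwise it is determined by the neighbors in $E_{h,j-1}$. For $j<d$, the neighbor in $V_{g_j}$ determines $\alpha+\beta$. For $j=d$, we have $\beta=0$.

Finally, the node $(0,0)\in E_{h,d}$ is adjacent to $x_h^0$ and not to $x_h^1$. Hence both nodes of $V_h$ are identified.

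**Property 3.** Give the class $V_h$ the *scope* $\{h\}$, and give $E_{h,j}$ the scope $S_h$. For a tuple $\bar v$ of length at most $k$, let $Q(\bar v)$ be the union of the scopes of the classes of its entries. Then $|Q(\bar v)|\le\varepsilon n$.

A safe assignment $\rho$ defines a *shift*, which permutes each class whose scope lies in the domain of $\rho$. On $V_h$, it sends $x_h^\beta$ to $x_h^{\beta+\rho(h)}$. On $E_{h,j}$, it adds the pair
$$\big(\rho(g_1)+\dots+\rho(g_{j-1}),\ \ \rho(g_1)+\dots+\rho(g_j)\big).$$
This is well defined because $\rho(S_h)=0$. Write $\bar v+\rho$ for the shifted tuple. We prove by downward induction on $i$ that
$$\rho\text{ is }i\text{-safe on }Q(\bar v)\quad\Longrightarrow\quad c^{(p-i)}(\bar v)=c^{(p-i)}(\bar v+\rho). \tag{4}$$

*Case $i=p$.* Let $Q=Q(\bar v)$. Shift all classes with scope contained in $Q$, and fix all other nodes. This is an automorphism of $G_0$ that sends $\bar v$ to $\bar v+\rho$.

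For $G_1$, we modify this map on each unshifted class $E_{h,j}$ with $g_j\in Q$ and $\rho(g_j)=1$. Such a class has $S_h\not\subseteq Q$, so $d\ge2$ and at least one of its two coordinates is unconstrained. Flip one unconstrained coordinate. The result is an automorphism of $G_1$, and it still sends $\bar v$ to $\bar v+\rho$. Hence the initial colors agree.

*Case $i<p$.* Fix $J$ and $r$ as in Def. 4.1. Partition $\mathcal V^r$ into products of classes. On one such product, $Q'=Q(\bar v_J\bar w)$ does not depend on $\bar w$.

By Lem. A.3.1, the restriction of $\rho$ to $Q(\bar v_J)$ extends to an $(i+1)$-safe assignment $\rho'$ on $Q'$. The map $\bar w\mapsto\bar w+\rho'$ permutes the product. By induction,
$$c^{(p-i-1)}(\bar v_J\bar w)=c^{(p-i-1)}\big((\bar v+\rho)_J\,(\bar w+\rho')\big).$$
Thus all the multisets in Def. 4.1 agree, which proves (4).

To finish, let $g$ be the first gate of the path $\Gamma_0$. A state with $\partial\sigma=\{g\}$ contains all of $\Gamma_0$, so it is not in $Z_0$. The assignment $g\mapsto1$ is therefore $0$-safe. By (4), $c^{(p)}(x_g^0)=c^{(p)}(x_g^1)$. ∎

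### A.4 Proof of Thm. 5.1.2

Let $W$ be the disjoint union of the node sets of the two graphs under comparison, so $|W|\le2N$. For $D\subseteq W$, let $\deg(x,D)$ be the multiset of histories of the edges from $x$ into $D$.

Call a set *$i$-definable* if it is a union of color classes of $c^{(i)}$ on single nodes. By Rem. 4.2 and $k\ge2$,
$$D\text{ is }i\text{-definable}\quad\Longrightarrow\quad c^{(i+1)}(x)\text{ determines }\deg(x,D). \tag{5}$$

**A list of splits.** We use Hopcroft's smaller-half rule [15]. Start with the partition of $W$ by node history, and put its cells on a list. They are $0$-definable.

Suppose that $\deg(\cdot,D)$ is not constant on $C$, for some current cell $C$ and some listed set $D$. Let $A$ be a smallest nonempty level set of this function on $C$. Split $C$ into $A$ and $C\setminus A$, and append $A$ to the list. Note that $|A|\le|C|/2$. Repeat until no such pair $C,D$ exists.

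Every cell is a listed set minus a disjoint union of listed subsets. At termination, $\deg(\cdot,C')$ is therefore constant on every cell, for every cell $C'$. By induction on the rounds, 1-AWL does not separate nodes of the same final cell. It thus suffices to show that all listed sets are $p$-definable.

Put $\ell=(k-1)/2$. Call an appended set *heavy* if it has more than $\ell$ nodes, and *light* otherwise. The quantity $\sum_C\max\{|C|-\ell,0\}$ never increases, and it drops by $\ell$ whenever a heavy set is appended. Hence there are at most $2N/\ell$ heavy sets.

The listed sets containing a given node at least halve in size each time. Light sets have at most $\min\{k,s\}$ nodes. So each node lies in at most $\Lambda=1+\log_2\min\{k,s\}$ light sets.

Cut each maximal run of light sets greedily into *windows* of total size at most $2\ell=k-1$. Every window except the last of its run has total size above $\ell$. The number of windows is therefore at most $1+2N/\ell+2N\Lambda/\ell$.

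**Three layers per window.** By (5), a heavy set costs one layer. Now suppose that all sets before a window are $i$-definable. We show that the sets in the window are $(i+3)$-definable.

Let $U$ be their union. Take $x\in U$ and $x'\in W$ with $c^{(i+3)}(x)=c^{(i+3)}(x')$. Let $\mathcal V$ and $\mathcal V'$ be the node sets of their graphs, and let $\bar u$ list $U\cap\mathcal V$, starting with $x$. Some tuple $\bar u'$ starting with $x'$ has $c^{(i+2)}(\bar u')=c^{(i+2)}(\bar u)$. Since $|\bar u|\le k-1$, there is a bijection $f:\mathcal V\to\mathcal V'$ with
$$c^{(i+1)}(\bar uw)=c^{(i+1)}(\bar u'f(w))\qquad\text{for all }w\in\mathcal V.$$

The map $f$ sends $\bar u$ to $\bar u'$ and preserves the history of every pair with an end in $U$. For each set $D$ before the window, it preserves membership in $D$ and, by (5), the function $\deg(\cdot,D)$.

We claim that $f$ also preserves membership in each set $A$ of the window, and argue in list order. Let $A$ be obtained from $C$ and $D$. The cell $C$ is a Boolean combination of earlier sets, so $f$ preserves it. If $D$ precedes the window, then $f$ preserves $\deg(\cdot,D)$, as noted above. Otherwise, $f$ preserves $D$ by induction and $D\subseteq U$, which gives the same conclusion. Thus $f$ preserves $A$. In particular, $x$ and $x'=f(x)$ lie in the same sets of the window.

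The total number of layers is at most
$$\frac{2N}{\ell}+3\Big(1+\frac{2N}{\ell}+\frac{2N\Lambda}{\ell}\Big)\le3+\frac{28N\Lambda}{k-1}.\qquad∎$$

### A.5 Proof of Thm. 5.2.1

Let $m\ge2$ and $L\ge1$. The graph has two kinds of nodes.

- The *core* consists of the $2^{m+1}$ signed basis elements $\pm e_S$, $S\subseteq[m]$, of the exterior algebra of $\mathbb R^m$. The attribute of $\pm e_S$ records $|S|$, except that $+e_\emptyset$ has an attribute of its own.
- For $j\in[L+1]$, *level* $j$ consists of the nodes $(i,j)$, $i\in[m]$. Their attribute names the level, except that each node of level $L+1$ has an attribute of its own.

Attributes are the same in both snapshots, and all edges have attribute $1$. The edges are as follows.

- $G_0$ joins each core node $\omega$ to $e_i\wedge\omega$ whenever this product is nonzero.
- $G_1$ joins $(i,1)$ to $e_i$ and to $-e_i$.
- For $2\le j\le L+1$, the edge between $(i,j-1)$ and $(i,j)$ belongs to $G_{j\bmod2}$.

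**The 1-AWL test is discrete.** The levels are identified one after another, starting from level $L+1$. The neighbors of $(i,1)$ in the core are $\pm e_i$, and only $+e_i$ is adjacent to $+e_\emptyset$. So all core nodes with $|S|\le1$ are identified.

A core node with $|S|\ge2$ is determined by its core neighbors with smaller support. Their supports have union $S$, and any one of them then determines the sign. Induction on $|S|$ identifies all nodes.

**The $(k,1)$-DWL test fails.** Put $k=(m-1)L$, $u=e_{[m]}$ and $v=-e_{[m]}$. Let $\bar w$ be a tuple of length less than $k$. Some level $j\le L$ contains two nodes $(a,j),(b,j)$ that do not occur in $\bar w$. Choose the least such $j$, and then the lexicographically least pair $a<b$.

For $0\le h\le L$, let $\tau_h$ apply the transposition $(a\ b)$ to the core, as an algebra automorphism, and to the levels $1,\dots,h$. It fixes all other nodes. The map $\tau_h$ exchanges $u$ and $v$ and preserves all attributes. The only edges it can break are those entering level $h+1$ from below. Hence it is an automorphism of $G_{h\bmod2}$.

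The maps $\tau_{j-1}$ and $\tau_j$ differ only at $(a,j)$ and $(b,j)$, so they agree on $u\bar w$. One is an automorphism of $G_0$ and the other of $G_1$. Therefore
$$c^{(0)}(u\bar w)=c^{(0)}\big(v\,\tau_j(\bar w)\big).$$

Passing from $\bar w$ to $\tau_j(\bar w)$ preserves the number of occupied nodes in every level and the set of occupied nodes in level $j$. The new tuple thus selects the same $j,a,b$, and the map is an involution on the tuples of each length. It matches the multisets of Def. 4.1 for $u$ and $v$ whenever $J$ is nonempty. For empty $J$ they agree trivially. Hence $c^{(1)}(u)=c^{(1)}(v)$.

Finally, choose
$$m=\lfloor\log_2N-2\log_2\log_2N\rfloor,\qquad L=\Big\lfloor\frac{N-2^{m+1}}{m}\Big\rfloor-1.$$
The graph has $2^{m+1}+m(L+1)\le N$ nodes, and $k=(m-1)L=N-(1+o(1))N/\log_2N$. ∎
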